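\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Critical growth for subdiffusive control]{Logarithmic critical growth for the approximate controllability of subdiffusive semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the states reachable at a time $T>0$ for the Caputo equation $\partial_t^\gamma u-\Delta u=f(x,u)+1_\omega z$, $0<\gamma<1$, with Dirichlet conditions on a bounded smooth domain. The control region $\omega$ is open, nonempty and not dense, and $f$ is Lipschitz in $u$ with $|f(x,u)|\le C\log^K(e+|u|)$. We first show that the reachable set is dense in the Sobolev space of order $\alpha\le0$ whenever $\alpha<2+\gamma-K$. We then show that this index is exact when $K\ge5/\gamma$: there is a smooth $f$ with this growth for which the reachable set from any bounded datum is nowhere dense, for all $\alpha\in(2+\gamma-K,0]$. In $L^2$, approximate controllability holds for $K<2+\gamma$ and can fail for $K\ge2+2/\gamma$. The critical growth is therefore a power of $\log|u|$, whereas the heat equation is approximately controllable for every Lipschitz nonlinearity.
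\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many optimization problems constrained by evolution equations ask that the final state be close to a given target. As the control regularization tends to zero, the best achievable error becomes the distance from the target to the reachable set. Whether this distance always vanishes is the question of approximate controllability. We study it for the fractional in time semilinear problem
\begin{equation}\label{eq}
\begin{cases}
\partial_t^\gamma u+Au=f(x,u)+\B z&\text{in }\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $0<\gamma<1$, $A$ is a diffusion operator and $\B$ localizes the control $z$. Antil, Gal and Warma \cite{AGW} developed well-posedness, existence of optimal controls and first order conditions for such problems in the scale $V_\alpha=D(A^{\alpha/2})$. We work in the same scale, with nonlinearities that are Lipschitz in $u$ and satisfy
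\begin{equation}\label{growth}
|f(x,r)|\le C_f\log^K(e+|r|).
\end{equation}
Typical cases are the following.
\begin{itemize}
\item \textbf{Bounded reactions}, such as $\sin u$, for which $K=0$.
\item \textbf{Slowly saturating reactions}, such as $\operatorname{arsinh}u$, for which $K=1$.
\item \textbf{Heterogeneous reactions} $a(x)\log^K(e+u^2)$ with $a$ bounded.
\end{itemize}

For the heat equation, condition \eqref{growth} would be far too restrictive. Fabre, Puel and Zuazua \cite{FPZ} proved approximate controllability for every globally Lipschitz $f$, and Fern\'andez-Cara and Zuazua \cite{FZ2} reached slightly superlinear growth. For $\gamma<1$ the linear problem is approximately controllable, see Fujishiro and Yamamoto \cite{FY} and, for exterior controls, Warma \cite{W}. Related logarithmic stability estimates are due to Kian, Soccorsi and Triki \cite{KST}. On the other hand, the linear system cannot be brought to rest \cite{LZ}. Chorfi, Et-tahri and Maniar \cite{CEM} recently showed that, with localized controls, even $u(T)=0$ cannot be achieved for all data. We refer to \cite{CCEM} for a survey. For the semilinear problem, the standard results that deduce approximate controllability from that of the linear part assume that $f$ is uniformly bounded, see for instance \cite{SRM}. We determine how far this assumption can be relaxed.

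Our main contributions are listed below. For simplicity, let $A$ be the Dirichlet Laplacian on a bounded smooth domain and $\B=1_\omega$, with $\omega$ open, nonempty and not dense.
\begin{itemize}
\item \textbf{Density.} Under \eqref{growth}, the reachable set is dense in $V_\alpha$ whenever $\alpha\le0$ and $\alpha<2+\gamma-K$ (Theorem \ref{dense}).
\item \textbf{Exactness of the index.} For every $K\ge5/\gamma$ there is a smooth $f(x,u)$ satisfying \eqref{growth} for which the reachable set from any bounded datum is nowhere dense in $V_\alpha$, for all $2+\gamma-K<\alpha\le0$ (Theorem \ref{obstruction}). In this range, each power of the logarithm costs exactly one derivative.
\item \textbf{The threshold in $L^2$.} Approximate controllability holds for $K<2+\gamma$ and can fail for $K\ge2+2/\gamma$ (Theorem \ref{main}). In particular, the theorem of \cite{FPZ} has no subdiffusive counterpart, even for growth $|u|^p$ with arbitrarily small $p>0$.
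\item \textbf{A bound on the past.} For the nonlinearities in these counterexamples, the $V_\alpha$-norm of $u(T)$ bounds $u$ pointwise on a fixed ball during the whole evolution, whatever the control.
\end{itemize}
We do not determine the exact power of the logarithm for $L^2$, and our counterexamples depend on $x$; see Remark \ref{open}.

The index $2+\gamma-K$ has a heuristic explanation. To correct frequencies of size $N$ away from $\omega$, the state must reach a size of about $e^N$, so the reaction reaches $N^K$. This excursion can be ended about $N^{1-2/\gamma}$ units of time before $T$. A source that acted $t$ units of time earlier is remembered at frequency $N$ with weight $N^{-4}t^{-1-\gamma}$. The error left in $V_\alpha$ is thus of order $N^{\alpha+K-4}(N^{1-2/\gamma})^{-\gamma}=N^{\alpha+K-2-\gamma}$.

Two linear results make this rigorous. Lemma \ref{window} constructs controls whose excursion ends early, by continuing the Laplace variable around its branch point. Continuation to other sheets has been used before for uniqueness in inverse problems \cite{JK}. Proposition \ref{memory} shows that the excursion cannot profitably be ended earlier. It is an interior estimate in which the remote past may be much larger than the recent past, and it rests on harmonic measure and on an interpolation argument in the spirit of Carlson's theorem. The selection argument in Section \ref{s:obs} is a variant of the doubling method of \cite{PQS}. The algebraic decay of high frequencies, which drives the obstruction, is also the source of the linear result in \cite{CEM}.

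Section \ref{s:frame} fixes the setting, and Section \ref{s:dense} proves the density theorem for abstract operators. Section \ref{s:reg} states the interior estimates, which are used in Section \ref{s:obs} to prove the obstruction. Section \ref{s:ex} combines the two theorems for the Laplacian and draws the consequence for optimal control. The proofs of Lemma \ref{kernel} and Proposition \ref{memory} are in the Appendix.

\section{The functional framework}\label{s:frame}

Let $\Omega$ be a finite measure space, and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2$. States and controls are real valued. We put $g_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$ for $t>0$, denote convolution in time by $*$, and understand $\partial_t^\gamma u$ as $\partial_t(g_{1-\gamma}*(u-u(0)))$. Throughout,
\[
\beta:=\frac2\gamma-1 .
\]

\begin{enumerate}
\item[(HA)] $A$ is a strictly positive self-adjoint operator in $L^2(\Omega)$ with compact resolvent. The number of its eigenvalues below $\lambda$ grows at most polynomially in $\lambda$. The control operator satisfies $\B\in\mathcal L(L^2(D),V_{-1})$ for some measure space $D$.
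\item[(HF)] $f:\Omega\times\R\to\R$ is measurable in $x$, is Lipschitz in its second variable uniformly in $x$, and satisfies \eqref{growth} for some $K\ge0$.
\end{enumerate}
Here $V_\alpha$, $\alpha\in\R$, is the Hilbert scale with norm $|u|_\alpha=\|A^{\alpha/2}u\|$. We denote by $(\lambda_j,\varphi_j)$ the orthonormal eigenpairs of $A$.

We recall some standard facts, see \cite[Section 2]{AGW} and \cite{GW}. The Wright function $\Phi_\gamma$ is a bounded continuous probability density on $[0,\infty)$, with $\Phi_\gamma(0)=1/\Gamma(1-\gamma)>0$ and first moment $1/\Gamma(1+\gamma)$. The solution operators of the linear problem are
\begin{equation}\label{sub}
S_\gamma(t)=\int_0^\infty\Phi_\gamma(r)e^{-rt^\gamma A}dr,\qquad
P_\gamma(t)=\gamma t^{\gamma-1}\int_0^\infty r\Phi_\gamma(r)e^{-rt^\gamma A}dr,
\end{equation}
and
\begin{equation}\label{laplace}
\int_0^\infty e^{-st}P_\gamma(t)\,dt=(s^\gamma+A)^{-1},\qquad\re s>0 .
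\end{equation}
It follows from \eqref{sub} that
\begin{equation}\label{Pest}
\|P_\gamma(t)\varphi_j\|\le\frac{Ct^{\gamma-1}}{(1+\lambda_jt^\gamma)^2},\qquad
\|P_\gamma(t)\B\|_{\mathcal L(L^2(D),L^2(\Omega))}\le Ct^{\gamma/2-1}.
\end{equation}

\begin{definition}
Let $u_0\in L^2(\Omega)$ and $z\in Z:=L^\infty((0,T);L^2(D))$. A \emph{mild solution} of \eqref{eq} is a function $u\in C([0,T];L^2(\Omega))$ such that
\[
u=S_\gamma u_0+P_\gamma*\big(f(\cdot,u)+\B z\big).
\]
The \emph{reachable set} $\mathcal R(T,u_0)$ consists of the values $u(T)$ as $z$ ranges over $Z$.
\end{definition}

Under (HA) and (HF), the contraction argument of \cite[Section 3]{AGW} gives a unique mild solution. It exists on all of $[0,T]$ and depends continuously on $z$, because $f$ is globally Lipschitz. Expanding in eigenfunctions shows that
\begin{equation}\label{weak}
u-u_0=g_\gamma*\big(-Au+f(\cdot,u)+\B z\big)\quad\text{in }V_{-2}.
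\end{equation}
Finally, $r\mapsto\log^{2K}(e^{2K+1}+r)$ is concave on $[0,\infty)$, so Jensen's inequality gives
\begin{equation}\label{jensen}
\|f(\cdot,u)\|\le C\log^K(e+\|u\|).
\end{equation}

\section{Density results for the reachable set}\label{s:dense}

The only controllability hypothesis concerns the classical linear problem.
\begin{enumerate}
\item[(H1)] There is $C_B>0$ with the following property. For all $\tau\in(0,1]$ and $y_0\in L^2(\Omega)$ there is $h\in L^2((0,\tau);L^2(D))$, of norm at most $e^{C_B/\tau}\|y_0\|$, such that the solution of $y'+Ay=\B h$, $y(0)=y_0$, satisfies $y(\tau)=0$.
\end{enumerate}
Let $X_N$ be the span of the $\varphi_j$ with $\lambda_j\le N^2$, and let $\Pi_N$ be the orthogonal projection onto $X_N$. The essential point of the next lemma is estimate \eqref{w2}.

\begin{lemma}[\textbf{Controls with a quiet terminal window}]\label{window}
Assume (HA) and (H1), and let $T>0$. For all large $N$ there is a linear map $Z_N:X_N\to C^\infty([0,T];L^2(D))$ such that, for every $\phi\in X_N$, the function $v=P_\gamma*\B Z_N\phi$ satisfies
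\begin{align}
\|v(T)-\phi\|&\le e^{-N}\|\phi\|,\label{w1}\\
\|v(T-t)\|&\le2\exp(N^{2/\gamma}t)\|\phi\|&&\text{for }0\le t\le N^{-\beta},\label{w2}\\
\|v(t)\|&\le e^{CN\log N}\|\phi\|&&\text{for }0\le t\le T,\label{w3}
\end{align}
with $C$ independent of $N$ and $\phi$.
\end{lemma}

\begin{proof}
Fix an eigenpair $(\lambda,\varphi)=(\lambda_j,\varphi_j)$ with $\lambda\le N^2$. We work in the complexified spaces, and all constants are independent of $j$.

\emph{Step 1: an entire family of stationary solutions.} Let $(y,h)$ be given by (H1) with $y_0=\varphi$ and $\tau=1/N$. The energy estimate gives $\sup_t\|y(t)\|\le e^{CN}$. The Laplace transforms of $y$ and $h$ over $(0,\tau)$ are entire, and $(\kappa+A)\hat y(\kappa)=\varphi+\B\hat h(\kappa)$. Put
\[
v_\kappa=\varphi-(\kappa+\lambda)\hat y(\kappa),\qquad h_\kappa=-(\kappa+\lambda)\hat h(\kappa).
\]
Then
\begin{equation}\label{family}
(\kappa+A)v_\kappa=\B h_\kappa,\qquad v_{-\lambda}=\varphi,\qquad
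\|v_\kappa\|+\|h_\kappa\|\le e^{CN}\quad\text{for }|\kappa|\le eN^2 .
\end{equation}

\emph{Step 2: continuation around the branch point.} The function $w(\zeta)=2\zeta/(1+\zeta)$ maps the unit disc onto $\{\re w<1\}$. Define
\[
\kappa(\zeta)=N^2e^{w(\zeta)},\qquad s(\zeta)=N^{2/\gamma}e^{w(\zeta)/\gamma},\qquad
\mathcal V(\zeta,t)=e^{-ts(\zeta)}v_{\kappa(\zeta)} .
\]
For $0\le t\le N^{-\beta}$ we have $|ts(\zeta)|\le e^{1/\gamma}N$. Hence $\mathcal V(\cdot,t)$ is holomorphic in the disc and bounded by $e^{CN}$.

Let $a=\log(N^2/\lambda)\in[0,C\log N]$, and define $\zeta_*$ by $w(\zeta_*)=-a+i\pi$. Then $\kappa(\zeta_*)=-\lambda$, and
\[
\mathcal V(\zeta_*,t)=\exp\big(-t\lambda^{1/\gamma}e^{i\pi/\gamma}\big)\varphi,\qquad
1-|\zeta_*|^2=\frac{4(1+a)}{(2+a)^2+\pi^2}\ge\frac c{\log N}.
\]
Fix $r_0\in(0,1)$ so small that $|w|\le\gamma/4$ on the circle $|\zeta|=r_0$. On this circle $\re s\ge N^{2/\gamma}/2$, and $s^\gamma=\kappa$ for the principal branch. Consider on it the measure
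\[
d\varpi=\frac1{2\pi i}\sum_{l=0}^{d-1}\zeta_*^l\zeta^{-l-1}d\zeta,\qquad d=\lceil C'N\log N\rceil .
\]
Integration against $\varpi$ gives the value at $\zeta_*$ of the Taylor polynomial of degree $d-1$. For $C'$ large, Cauchy's estimates therefore give
\begin{equation}\label{taylor}
\Big\|\mathcal V(\zeta_*,t)-\int\mathcal V(\zeta,t)\,d\varpi\Big\|
\le e^{CN}\frac{|\zeta_*|^d}{1-|\zeta_*|}\le e^{-3N},\qquad0\le t\le N^{-\beta}.
\end{equation}
The total variation of $\varpi$ is at most $dr_0^{-d}\le e^{CN\log N}$.

\emph{Step 3: the control.} Let $z_j(t)=\int e^{(t-T)s(\zeta)}h_{\kappa(\zeta)}\,d\varpi$. It is smooth and bounded by $e^{CN\log N}$ on $[0,T]$. By \eqref{laplace} and \eqref{family},
\[
(P_\gamma*\B z_j)(t)=\int\mathcal V(\zeta,T-t)\,d\varpi-\int e^{-Ts}\int_0^\infty e^{-rs}P_\gamma(t+r)\B h_\kappa\,dr\,d\varpi .
\]
By \eqref{Pest}, the last term has norm at most $\exp(CN\log N-TN^{2/\gamma}/2)\le e^{-3N}$.

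Set $Z_N\varphi_j=\re z_j$ and extend linearly. For $\phi=\sum c_j\varphi_j$ and $0\le t\le N^{-\beta}$, we obtain from \eqref{taylor}
\[
\Big\|v(T-t)-\sum_jc_j\re\Big[\exp\big(-t\lambda_j^{1/\gamma}e^{i\pi/\gamma}\big)\Big]\varphi_j\Big\|
\le2e^{-3N}(\dim X_N)^{1/2}\|\phi\|\le e^{-N}\|\phi\| .
\]
This gives \eqref{w1} and \eqref{w2}. Estimate \eqref{w3} follows from \eqref{Pest} and the bound on the $z_j$.
\end{proof}

\begin{theorem}[\textbf{Density below the critical index}]\label{dense}
Assume (HA), (HF) and (H1). Let $\alpha\le0$ and $\alpha<2+\gamma-K$. Then $\mathcal R(T,u_0)$ is dense in $V_\alpha$ for all $T>0$ and $u_0\in L^2(\Omega)$. Controls in $C^\infty([0,T];L^2(D))$ suffice.
\end{theorem}

\begin{proof}
Since $\alpha\le0$, we may assume $K\ge2$. It suffices to approximate a target $u_1\in L^2(\Omega)$. Let $N$ be large, and let $\phi\in X_N$ with $\|\phi\|\le N^{K+1}$. Let $u$ be the mild solution with control $Z_N\phi$, and put $F=f(\cdot,u)$. Then $u=S_\gamma u_0+v+P_\gamma*F$, with $v$ as in Lemma \ref{window}.

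By \eqref{jensen} and \eqref{w3}, the number $Y=\sup_t\|u(t)\|$ satisfies $Y\le e^{CN\log N}+C\log^K(e+Y)$. Hence $Y\le e^{CN\log N}$ with a larger $C$, and
\begin{equation}\label{Fglobal}
\sup_t\big(\|F(t)\|+\|(P_\gamma*F)(t)\|\big)\le C(N\log N)^K .
\end{equation}
Thus, for large $N$, the continuous map
\[
\phi\mapsto\Pi_N\big(u_1-S_\gamma(T)u_0-(P_\gamma*F)(T)\big)
\]
sends the ball $\|\phi\|\le N^{K+1}$ of $X_N$ into itself. By Brouwer's theorem it has a fixed point, and for this $\phi$
\begin{equation}\label{error}
u(T)-u_1=\big(v(T)-\phi\big)+(I-\Pi_N)\big(S_\gamma(T)u_0-u_1\big)+(I-\Pi_N)(P_\gamma*F)(T).
\end{equation}
The first two terms tend to zero in $L^2(\Omega)$ as $N\to\infty$.

For the third term, write $L=N^{2/\gamma}t$. If $L\le N$, then \eqref{w2} and \eqref{Fglobal} give $\|u(T-t)\|\le3N^{K+1}e^L$. Using \eqref{jensen} for $L\le N$ and \eqref{Fglobal} for $L>N$, we get
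\[
\|F(T-t)\|\le C(\log N)^K\min\{1+L,N\}^K,\qquad0\le t\le T .
\]
Since $\alpha\le0$ and $K>\gamma$, it follows from \eqref{Pest} that
\begin{align*}
\big|(I-\Pi_N)(P_\gamma*F)(T)\big|_\alpha
&\le CN^{\alpha-2}(\log N)^K\int_0^\infty\frac{L^{\gamma-1}\min\{1+L,N\}^K}{(1+L^\gamma)^2}\,dL\\
&\le CN^{\alpha+K-2-\gamma}(\log N)^K .
\end{align*}
Hence the third term in \eqref{error} also tends to zero.
\end{proof}

\section{An interior regularity result for the linear problem}\label{s:reg}

We write $B_r(x)$ for the open ball in $\R^n$, and $B_r=B_r(0)$. Let $S^0_\gamma$ and $P^0_\gamma$ be the operators \eqref{sub} for $A=-\Delta$ on $\R^n$. They are convolutions with nonnegative even kernels, of mass $1$ and $g_\gamma(t)$ respectively. Let $u_0\in L^2(\R^n)$ and $F\in L^\infty((0,T);H^{-1}(\R^n))$. By Fourier transformation, $S^0_\gamma u_0+P_\gamma^0*F$ is the only solution of $u-u_0=g_\gamma*(\Delta u+F)$ in $L^\infty((0,T);H^{-1}(\R^n))$.

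\begin{definition}
Let $B\subset\R^n$ be a ball. A \emph{free solution} in $B\times(-\infty,T]$ is a function $v\in C((-\infty,T];L^2(B))$ that vanishes for all sufficiently negative $t$ and satisfies $v=g_\gamma*\Delta v$ in $\mathcal D'(B)$.
\end{definition}

This notion is invariant under translations and under the scaling $(x,t)\mapsto(\ell x,\ell^{2/\gamma}t)$. The following representation shows in particular that free solutions are smooth in the interior. It is proved in the Appendix.

\begin{lemma}\label{kernel}
There are a complex neighborhood $\mathcal U$ of $\overline B_{1/2}$ and kernels $k_\mu(x,y,t)$, defined for $\re\mu\ge0$, $x\in\mathcal U$, $y\in B_1$ and $|\arg t|<\pi/6$, with the following properties.
\begin{enumerate}[(i)]
\item They are holomorphic in $(\mu,x,t)$, and their extension by zero to real $t\le0$ is smooth in $t\in\R$.
\item $\partial_tk_\mu=k_{\mu+1}$, $\Delta_xk_\mu=k_{\mu+\gamma}$, and $|k_\mu|\le C^{1+|\mu|}(1+\re\mu)^{2\re\mu/\gamma}$.
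\item Every free solution in $B_1\times(-\infty,0]$ satisfies
\[
v(x,\tau)=\int_0^\infty\!\!\int_{B_1}k_0(x,y,\tau+t)\,v(y,-t)\,dy\,dt,\qquad x\in B_{1/2},\ \tau\le0 .
\]
\end{enumerate}
\end{lemma}

By Lemma \ref{kernel}, a free solution that is bounded by $e^m$ and vanishes for $t\le-m$ obeys estimate \eqref{deriv} below. The main result of this section is that \eqref{deriv} survives when the remote past is as large as $\exp(m^\rho)$ with $\rho<2$, provided the growth into the past is gradual. For a fixed $\theta>0$, put
\[
H_m(t):=m(1+m^\beta t)^\theta .
\]

\begin{proposition}[\textbf{Regularity with a large remote past}]\label{memory}
Let $0<\theta<1/2$, $1\le\rho<2$ and $C_0\ge1$. There are $C$ and $m_0$, depending only on these numbers and on $n,\gamma$, with the following property. Let $m\ge m_0$, and let $v$ be a free solution in $B_1\times(-\infty,0]$ such that
\begin{equation}\label{profile}
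v(\cdot,-t)=0\ \text{ for }t\ge m,\qquad
\log|v(x,-t)|\le C_0\min\{H_m(t),m^\rho\}\ \text{ for }x\in B_1,\ t\ge0 .
\end{equation}
Then
\begin{equation}\label{deriv}
|\partial_t^j\partial_x^{\mathbf a}v(x,0)|\le e^{Cm}m^{2j/\gamma+|\mathbf a|}
\qquad\text{for }x\in B_{1/4},\ j\le m,\ |\mathbf a|\le m .
\end{equation}
\end{proposition}

The proof is also in the Appendix. We combine this estimate with the Remez inequality of Brudnyi and Ganzburg \cite{BG}. It states that if $\mathcal Q\subset\R^k$ is a convex body, $E\subset\mathcal Q$ has positive measure and $p$ is a real polynomial of degree at most $d$, then
\begin{equation}\label{remez}
\sup_{\mathcal Q}|p|\le\big(4k|\mathcal Q|/|E|\big)^d\sup_E|p| .
\end{equation}

\begin{corollary}[\textbf{Large values spread}]\label{spread}
In the setting of Proposition \ref{memory}, assume also that $|v(0,0)|\ge e^{m/4}$. Fix $\varepsilon>0$ and let
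\[
\mathcal Q=[-m^{-\varepsilon},m^{-\varepsilon}]^n\times[-m^{-\beta-\varepsilon},0].
\]
If $m$ is large, independently of $v$, then the set $E=\{(x,t)\in\mathcal Q:|v|\le e^{m/8}\}$ satisfies $|E|\le\exp(-(\log m)^{2/3})|\mathcal Q|$.
\end{corollary}

\begin{proof}
For $0\le t_1\le m^{-\beta}$, the function $v(\cdot,\cdot-t_1)$ satisfies \eqref{profile} with $2C_0$ in place of $C_0$. So the bounds \eqref{deriv} hold throughout $\mathcal Q$. Let $d=\lceil m(\log m)^{-3/4}\rceil$, and let $p$ be the Taylor polynomial of $v$ at $(0,0)$ of degree $d-1$. Since $2/\gamma-\beta=1$, we have on $\mathcal Q$
\[
|v-p|\le e^{Cm}\frac{((n+1)m^{1-\varepsilon})^d}{d!}\le e^{Cm}m^{-\varepsilon d/2}\le1 .
\]
If the conclusion failed, \eqref{remez} would give
\[
e^{m/4}\le|p(0,0)|\le\exp\big(Cm(\log m)^{-1/12}\big)(e^{m/8}+1),
\]
which is false for large $m$.
\end{proof}

\section{The obstruction above the critical index}\label{s:obs}

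We now assume that somewhere the diffusion is the Laplacian and the control does not act.
\begin{enumerate}
\item[(H2)] $\Omega$ contains an open ball $G$ of $\R^n$ on which its measure is Lebesgue measure. Every $\psi\in C_c^\infty(G)$ belongs to $D(A)$ and satisfies $A\psi=-\Delta\psi$ and $\B^*\psi=0$.
\end{enumerate}
Put $\theta_0=\min\{1/2,1/\beta\}$ and
\begin{equation}\label{sigma}
\sigma(K):=\min\big\{K-2-\gamma,\ (1+\beta\theta_0)(K-\beta)-4\big\}.
\end{equation}
The second entry minus the first equals $\beta[\theta_0(K-\beta)-1-\gamma]$. This is nonnegative as soon as $K\ge\max\{2/\gamma+1+2\gamma,\ 4/\gamma-\gamma\}$. Also $1+\beta\theta_0>3/2$. Consequently,
\begin{equation}\label{sigma2}
\sigma(K)=K-2-\gamma\ \text{ if }K\ge5/\gamma,\qquad\sigma(K)>0\ \text{ if }K\ge2+2/\gamma .
\end{equation}

\begin{theorem}[\textbf{The final state bounds the past}]\label{obstruction}
Assume (HA) and (H2), and let $\sigma(K)>0$. There are a ball $G'\subset G$ and a function $f\in C^\infty(G\times\R)$, vanishing for $x$ outside a compact subset of $G$ and satisfying (HF) and $f(x,0)=0$, with the following property. Let $T>0$, let $-\sigma(K)<\alpha\le0$, and let $u_0\in L^2(\Omega)$ be bounded on $G$. Then every mild solution of \eqref{eq} satisfies
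\begin{equation}\label{apriori}
\sup_{G'\times(0,T]}|u|\le\exp\Big(C\big(1+|u(T)|_\alpha\big)^C\Big),
\end{equation}
with $C$ independent of $z\in Z$. In particular, $\mathcal R(T,u_0)$ is nowhere dense in $V_\alpha$.
\end{theorem}

After a translation and a scaling, which only change $T$ and multiply $A$, $\B$ and $f$ by constants, we may assume that $G=B_3$. We take $G'=B_{1/2}$ and write $\sigma=\sigma(K)$.

\subsection{The nonlinearity}

Put
\[
\lg r:=\tfrac12\log(e^2+r^2)\ge1,\qquad\nu_i:=2^{i^2}\quad(i\ge1),\qquad a_0:=\frac\sigma{2K}\in(0,\tfrac12).
\]
We fix three smooth functions with values in $[0,1]$:
\begin{itemize}
\item $b\in C_c^\infty(B_2)$, equal to $1$ on $B_1$;
\item $\chi$, which is $2\pi$-periodic, equals $0$ on $[-\pi/4,\pi/4]$, and equals $1$ where $\cos\le1/2$;
\item $\eta\in C_c^\infty((a_0/2,3))$, equal to $1$ on $[a_0,2]$.
\end{itemize}
Define
\begin{equation}\label{f}
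f(x,r):=b(x)\big((\lg r)^K-1\big)\prod_{i\ge1}\Big[1-\eta\Big(\frac{\log\lg r}{\log\nu_i}\Big)\chi(\nu_ix_1)\Big].
\end{equation}
The $i$-th factor differs from $1$ only if
\begin{equation}\label{active}
(\lg r)^{1/3}<\nu_i<(\lg r)^{2/a_0}.
\end{equation}
So the product is locally finite and $f$ is smooth. Moreover $0\le f\le(\lg r)^K$. Since $\sum_i1/\log\nu_i<\infty$, we also have $|\partial_rf|\le C(\lg r)^K/(1+|r|)$. Thus (HF) holds.

For large $m$, let $E_m$ be the set of $x_1\in\R$ such that $\chi(\nu_ix_1)=0$ for all $i$ with $m^{1/4}\le\nu_i\le m^{3/a_0}$.

\begin{lemma}\label{fprop}
The function \eqref{f} has the following properties, where $m$ is large in (ii) and (iii).
\begin{enumerate}[(i)]
\item If $\cos(\nu_ix_1)\le1/2$ and $\lg r\le\nu_i^2$, then $f(x,r)\le\nu_i^{\sigma/2}$.
\item If $x\in B_1$, $x_1\in E_m$ and $m/9\le\lg r\le m^{3/2}$, then $f(x,r)\ge cm^K$.
\item $|E_m\cap I|\ge\exp(-C\sqrt{\log m})|I|$ for every interval $I$ with $|I|\ge m^{-1/5}$.
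\end{enumerate}
\end{lemma}

\begin{proof}
In (i), either $\lg r\le\nu_i^{a_0}$, and then $f\le\nu_i^{a_0K}$, or the $i$-th factor vanishes. In (ii), all factors equal $1$ by \eqref{active}.

For (iii), note that an interval $J$ with $\nu_i|J|\ge5\pi$ contains disjoint intervals of length $\pi/(2\nu_i)$ on which $\chi(\nu_i\cdot)=0$, of total length at least $|J|/8$. Since $\nu_{i+1}\ge10\nu_i$ for $i\ge2$, this can be repeated in each of these intervals with $\nu_{i+1}$. The definition of $E_m$ involves at most $C\sqrt{\log m}$ indices, and (iii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{obstruction}}

Let $\sigma_1=\max\{-\alpha,\sigma/2\}<\sigma$. Choose $\theta\in(0,\theta_0)$ so close to $\theta_0$ that, with $\rho=1+\beta\theta<2$,
\[
\sigma_2:=\min\{K-2-\gamma,\ \rho(K-\beta)-4\}>\sigma_1 .
\]
Let $0<\varepsilon\le\gamma/10$ be a small number, to be fixed in Step 5. The constants $c,C$ may depend on $\varepsilon$ and on the data, but not on $z$. The constants $C_*$ depend only on $n$ and $\gamma$. Put $F=f(\cdot,u)\ge0$.

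For a ball $B\subset B_3$, \eqref{weak} and (H2) show that
\begin{equation}\label{split}
v:=u-S_\gamma^0(1_Bu_0)-w,\qquad w:=P_\gamma^0*(1_BF),
\end{equation}
is a free solution in $B\times(-\infty,T]$, after extension by zero to $t<0$.

We first use this with $B=B_3$. By \eqref{growth}, $F\in L^\infty((0,T);L^p(B_3))$ for all $p<\infty$. For $p>n/2$, \eqref{sub} gives the integrable bound $\|P^0_\gamma(t)\|_{L^p\to L^\infty}\le Ct^{\gamma-1-\gamma n/(2p)}$. Together with Lemma \ref{kernel}, this shows that $u$ is bounded and continuous on $B_1\times(0,T]$. At this stage the bound depends on $z$.

\medskip
\emph{Step 1: selection of a point and a scale.} For $N>0$ and $x\in B_1$, put $N_x=N(1-|x|)^{-1/\varepsilon}$. Since $u$ is bounded and $\lg u\ge1$, there is a least $N>0$ such that
\begin{equation}\label{select}
\lg u(x,T-t)\le H_{N_x}(t)\qquad\text{for all }x\in B_1,\ 0\le t<T .
\end{equation}
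Estimate \eqref{apriori} follows once we prove
\begin{equation}\label{goal}
N\le C\big(1+|u(T)|_\alpha\big)^C .
\end{equation}
We may therefore assume that $N$ exceeds any given constant.

Inequality \eqref{select} fails with $3N/4$ in place of $N$, and $H_{3M/4}\ge(3/4)^\rho H_M\ge H_M/2$ for all $M>0$. So there is a point $(x_*,t_*)$ such that
\[
\lg u(x_*,T-t_*)\ge m/2,\qquad\text{where }M:=N_{x_*}\ge N,\quad m:=H_M(t_*).
\]
Note that $M\le m\le CM^\rho\le M^2$.

From now on let $\ell=M^{-\varepsilon}$ and $B=B_\ell(x_*)$. Since $1-|x_*|=N^\varepsilon\ell\ge2\ell$, we have $B\subset B_1$ and $N_x\le2^{1/\varepsilon}M$ on $B$. Hence
\begin{equation}\label{local}
\lg u(x,T-t)\le CH_M(t)\le CM^\rho\qquad\text{for }x\in B,\ 0\le t<T .
\end{equation}
Define $v$ and $w$ by \eqref{split} with this ball. Then
\begin{equation}\label{poly}
0\le1_BF\le CM^{2K},\qquad0\le w\le CM^{2K},\qquad|u-v|\le CM^{2K}\ \text{ on }B\times(0,T].
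\end{equation}

Consider the free solutions in $B_1\times(-\infty,0]$ given by
\[
v_0(y,s)=v(x_*+\ell y,\,T+\ell^{2/\gamma}s),\qquad v_*(y,s)=v(x_*+\ell y,\,T-t_*+\ell^{2/\gamma}s).
\]
We have $\ell\le1$ and $T\ell^{-2/\gamma}\le M$. By \eqref{local} and \eqref{poly}, $v_0$ satisfies \eqref{profile} with parameter $M$. Since $H_M(t_*+t)\le m(1+M^\beta t)^\theta\le H_m(t)$, the function $v_*$ satisfies \eqref{profile} with parameter $m$. In both cases $C_0$ is independent of $z$. Moreover $|v_*(0,0)|\ge e^{m/4}$.

\medskip
\emph{Step 2: the reaction is large on a set of substantial measure.} Apply Corollary \ref{spread} to $v_*$. In the original variables its box becomes
\[
\mathcal Q_*=\big\{(x,t):\ \max_i|x_i-x_{*,i}|\le\ell m^{-\varepsilon},\quad t_*\le t\le t_*+\ell^{2/\gamma}m^{-\beta-\varepsilon}\big\}.
\]
Let $\mathcal E$ be the set of $(x,t)\in\mathcal Q_*$ with $x_1\in E_m$ and $|v(x,T-t)|>e^{m/8}$. Since $\ell m^{-\varepsilon}\ge m^{-1/5}$, Lemma \ref{fprop}(iii) and the corollary give
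\[
|\mathcal E|\ge\Big(e^{-C\sqrt{\log m}}-e^{-(\log m)^{2/3}}\Big)|\mathcal Q_*|\ge M^{-C_*\varepsilon}m^{-\beta}.
\]
At points of $\mathcal E$ we have $t<T$, because $v\ne0$ there. We also have $m/9\le\lg u(x,T-t)\le Cm$, by \eqref{local} and \eqref{poly}. Lemma \ref{fprop}(ii) now yields
\begin{equation}\label{mass}
\iint_{\mathcal E}F(x,T-t)\,dx\,dt\ge M^{-C_*\varepsilon}m^{K-\beta}.
\end{equation}

\medskip
\emph{Step 3: a test function that does not see the free part.} Since $\log\nu_{i+1}/\log\nu_i\to1$, we can choose $\nu=\nu_i\in[M^{1+2\varepsilon},M^{1+3\varepsilon}]$. Put
\[
\tau_1=M^{-4\varepsilon},\qquad\psi_0(x)=e^{-|x-x_*|^2/(4\tau_1)}\cos(\nu x_1),\qquad\psi=\vartheta\psi_0 .
\]
Here $\vartheta\in C_c^\infty(B_{\ell/4}(x_*))$ takes values in $[0,1]$, equals $1$ on $B_{\ell/8}(x_*)$, and satisfies $|\partial^{\mathbf a}\vartheta|\le(CM/\ell)^{|\mathbf a|}$ for $|\mathbf a|\le M$. Such a cutoff is obtained by convolving an indicator function with $\lfloor M\rfloor$ mollifiers of width $c\ell/M$, see \cite[Theorem 1.4.2]{H}.

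The derivatives of order $k\le M$ of the Gaussian factor are bounded by $(Ck/\tau_1)^{k/2}\le(CM)^k$. Proposition \ref{memory}, applied to $v_0$, gives $|\partial_{x_1}^kv(\cdot,T)|\le e^{CM}(M/\ell)^k$ on $B_{\ell/4}(x_*)$ for $k\le M$. Integrating by parts $\lfloor M\rfloor$ times in $x_1$, we find
\[
|(v(T),\psi)|\le e^{CM}\Big(\frac{CM}{\ell\nu}\Big)^{\lfloor M\rfloor}\le e^{CM}(CM^{-\varepsilon})^{\lfloor M\rfloor}\le1 .
\]
By (H2), $\|A^k\psi\|=\|\Delta^k\psi\|\le C_k\nu^{2k}$ for each fixed $k$. Interpolation gives $|\psi|_{-\alpha}\le C\nu^{-\alpha}$. Finally, $\|\psi-\psi_0\|_{L^1(\R^n)}\le C\exp(-cM^{2\varepsilon})$, and $S^0_\gamma(1_Bu_0)$ is bounded. Testing \eqref{split} at time $T$ with $\psi$ and using \eqref{poly}, we obtain
\begin{equation}\label{upper}
\int_{\R^n}w(x,T)\psi_0(x)\,dx\le C\big(1+\nu^{-\alpha}|u(T)|_\alpha\big).
\end{equation}

\medskip
\emph{Step 4: the test function sees the reaction.} The left side of \eqref{upper} equals
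\begin{equation}\label{pair}
\int_0^T\!\!\int_BF(x,T-t)\,(P_\gamma^0(t)\psi_0)(x)\,dx\,dt .
\end{equation}
Where $\cos(\nu x_1)\le1/2$, Lemma \ref{fprop}(i) and \eqref{local} give $F\le\nu^{\sigma/2}$. Since $|P_\gamma^0(t)\psi_0|\le g_\gamma(t)$, these points contribute at least $-C\nu^{\sigma/2}$ to \eqref{pair}.

Now let $x\in B$ with $\cos(\nu x_1)>1/2$. A Gaussian integration gives
\[
e^{\tau\Delta}\psi_0(x)=\Big(\frac{\tau_1}{\tau_1+\tau}\Big)^{n/2}
\exp\Big(-\frac{|x-x_*|^2/4+\nu^2\tau_1\tau}{\tau_1+\tau}\Big)
\cos\Big(\nu x_1-\frac{\nu\tau(x_1-x_{*,1})}{\tau_1+\tau}\Big).
\]
We draw three consequences.
\begin{itemize}
\item If $\tau\ge\nu^{-3/2}$, then $|e^{\tau\Delta}\psi_0(x)|\le e^{-\sqrt\nu/2}$.
\item If $\tau\le\nu^{-3/2}$, the phase shift is at most $\nu^{-1/2}/\tau_1\le1/4$. So the cosine is at least $1/4$, and $e^{\tau\Delta}\psi_0(x)>0$.
\item If $\tau\le\nu^{-2}$ and $|x-x_*|^2\le n\tau_1$, then $e^{\tau\Delta}\psi_0(x)\ge c$.
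\end{itemize}
Because $\Phi_\gamma(0)>0$, we have $\int_0^Rr\Phi_\gamma(r)\,dr\ge c\min\{1,R^2\}$. Hence \eqref{sub} gives
\begin{equation}\label{positive}
P_\gamma^0(t)\psi_0(x)\ge c\,t^{\gamma-1}\min\{1,\nu^{-4}t^{-2\gamma}\}\,1_{\{|x-x_*|^2\le n\tau_1\}}-g_\gamma(t)e^{-\sqrt\nu/2}.
\end{equation}
By \eqref{poly}, the last term contributes at least $-1$ to \eqref{pair}.

Let $(x,t)\in\mathcal E$. Then $\cos(\nu x_1)>1/2$, because $m^{1/4}\le\nu\le m^{3/a_0}$ and $x_1\in E_m$. Also $|x-x_*|^2\le n\tau_1$ and $t\le\bar t:=t_*+M^{-\beta}$. The first term on the right of \eqref{positive} decreases in $t$, and $\bar t^{\,\gamma}\ge M^{\gamma-2}\ge\nu^{-2}$. So this term is at least $c\nu^{-4}\bar t^{\,-1-\gamma}$ on $\mathcal E$. Since $F\ge0$, \eqref{mass} gives
\begin{equation}\label{lower}
\int_{\R^n}w(x,T)\psi_0(x)\,dx\ge M^{-C_*\varepsilon}M^{-4}\,\bar t^{\,-1-\gamma}m^{K-\beta}-C\nu^{\sigma/2}.
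\end{equation}

\medskip
\emph{Step 5: conclusion.} Put $L=M^\beta\bar t$. Then $1\le L\le(1+T)M^\beta$ and $m=ML^\theta$. Using $\beta\gamma=2-\gamma$, we find
\[
M^{-4}\,\bar t^{\,-1-\gamma}m^{K-\beta}=M^{K-2-\gamma}L^{\theta(K-\beta)-1-\gamma}\ge cM^{\sigma_2}.
\]
Indeed, the middle expression is monotone in $L$. It equals $M^{K-2-\gamma}$ at $L=1$ and $M^{\rho(K-\beta)-4}$ at $L=M^\beta$. Combining \eqref{upper} and \eqref{lower}, we arrive at
\[
M^{\sigma_2-C_*\varepsilon}\le CM^{(1+3\varepsilon)\sigma_1}\big(1+|u(T)|_\alpha\big).
\]
Fix $\varepsilon$ so that $\sigma_2-C_*\varepsilon>(1+3\varepsilon)\sigma_1$. Since $N\le M$, this proves \eqref{goal}, and hence \eqref{apriori}.

Let now $R>0$. By \eqref{apriori}, the reachable states with $|u(T)|_\alpha<R$ lie in a set of the form
\[
\big\{\phi\in V_\alpha:\ |\langle\phi,\psi\rangle|\le C_R\|\psi\|_{L^1}\text{ for all }\psi\in C_c^\infty(B_{1/2})\big\}.
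\]
This set is closed in $V_\alpha$. Its interior is empty, because one leaves it by adding any nonzero multiple of an $L^2$ function that is unbounded on $B_{1/2}$. As $R$ is arbitrary, $\mathcal R(T,u_0)$ is nowhere dense. \qed

\section{Control setting and examples}\label{s:ex}

\subsection{The Dirichlet problem for the Laplacian}

Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary, and let $A$ be the Dirichlet Laplacian. Let $\omega\subset\Omega$ be a nonempty open set with $\Omega\setminus\overline\omega\ne\emptyset$, and take $D=\omega$ and $\B z=1_\omega z$.

Hypothesis (HA) follows from Weyl's law, and (H2) holds for any ball in $\Omega\setminus\overline\omega$. Hypothesis (H1) is the null controllability of the heat equation in time $\tau\le1$ with cost $e^{C/\tau}$, see \cite{FI,FZ1}. Theorems \ref{dense} and \ref{obstruction}, together with \eqref{sigma2}, give the following.

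\begin{theorem}\label{main}
In this setting, let $0<\gamma<1$ and $K\ge0$.
\begin{enumerate}[(i)]
\item Let $f$ satisfy (HF), $T>0$ and $u_0\in L^2(\Omega)$. Then $\mathcal R(T,u_0)$ is dense in $V_\alpha$ for every $\alpha\le0$ with $\alpha<2+\gamma-K$. In particular, it is dense in $L^2(\Omega)$ if $K<2+\gamma$.
\item If $K\ge5/\gamma$, there is a smooth $f$ satisfying (HF) such that $\mathcal R(T,u_0)$ is nowhere dense in $V_\alpha$ for all $T>0$, $u_0\in L^\infty(\Omega)$ and $2+\gamma-K<\alpha\le0$.
\item If $K\ge2+2/\gamma$, there is a smooth $f$ satisfying (HF) such that $\mathcal R(T,u_0)$ is nowhere dense in $L^2(\Omega)$ for all $T>0$ and $u_0\in L^\infty(\Omega)$.
\end{enumerate}
\end{theorem}

\subsection{Other boundary conditions}

Theorem \ref{main} also holds for the Robin Laplacian with a positive constant boundary coefficient, for which (H1) is proved in \cite{FGGP}. Theorem \ref{obstruction} does not use (H1). It therefore applies as well to the Wentzell--Robin Laplacian with boundary control considered in \cite[Section 6]{AGW}, even when the control acts on the whole boundary.

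\subsection{Terminal cost functionals}

For a target $u_1\in V_\alpha$ and $\zeta>0$, let
\[
j(\zeta)=\inf_{z\in Z}\Big\{\frac12|u(T)-u_1|_\alpha^2+\frac\zeta2\|z\|_{L^2((0,T)\times D)}^2\Big\}.
\]

\begin{corollary}
Under the assumptions of Theorem \ref{dense}, $j(\zeta)\to0$ as $\zeta\downarrow0$ for every $u_1\in V_\alpha$. In the situation of Theorem \ref{obstruction}, $\lim_{\zeta\downarrow0}j(\zeta)>0$ for all $u_1$ in an open dense subset of $V_\alpha$.
\end{corollary}

\begin{proof}
The limit is the infimum over $\zeta>0$. Exchanging the two infima shows that it equals $\frac12\operatorname{dist}_{V_\alpha}(u_1,\mathcal R(T,u_0))^2$.
\end{proof}

\begin{remark}\label{open}
Three questions remain open.
\begin{enumerate}
\item Let $K_c$ be the supremum of the $K$ for which (HF) implies density in $L^2(\Omega)$. Theorem \ref{main} gives $2+\gamma\le K_c\le2+2/\gamma$, and we do not know its value. The second entry in \eqref{sigma} comes from very short and very high excursions in the remote past. For small $K$ they produce too little reaction for Step 2 to detect.
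\item The borderline index $\alpha=2+\gamma-K$ is not covered.
\item The function \eqref{f} depends on $x$. We do not know whether the critical index is the same for nonlinearities that depend on $u$ alone.
\end{enumerate}
\end{remark}

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{kernel}}]
Let $\vartheta\in C_c^\infty(B_1)$ equal $1$ on $B_{3/4}$. A free solution satisfies on $\R^n$
\[
\vartheta v=g_\gamma*\big(\Delta(\vartheta v)+h\big),\qquad h=v\Delta\vartheta-2\operatorname{div}(v\nabla\vartheta).
\]
Hence $\vartheta v=P_\gamma^0*h$. Inverting \eqref{laplace} gives
\[
P_\gamma^0(t)=\frac1{2\pi i}\int_{\mathcal C}e^{st}(s^\gamma-\Delta)^{-1}ds,
\]
where $\mathcal C$ consists of the rays $\arg s=\pm3\pi/4$, oriented upwards. The resolvent is convolution with
\[
\mathcal G(x,s)=(2\pi)^{-n/2}\big(s^{\gamma/2}/|x|\big)^{n/2-1}\mathsf K_{n/2-1}\big(s^{\gamma/2}|x|\big),
\]
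where $\mathsf K$ is the Macdonald function. Put
\begin{align*}
\hat k(x,y,s)&=\mathcal G(x-y,s)\Delta\vartheta(y)+2\nabla_y[\mathcal G(x-y,s)]\cdot\nabla\vartheta(y),\\
k_\mu(x,y,t)&=\frac1{2\pi i}\int_{\mathcal C}s^\mu e^{st}\hat k(x,y,s)\,ds .
\end{align*}

For $x\in\overline B_{1/2}$ and $y\in\operatorname{supp}\nabla\vartheta$ we have $1/4\le|x-y|\le2$. So $|x-y|$ extends holomorphically to $x$ in a small neighborhood $\mathcal U$, with argument less than $\pi/16$ in modulus. If $|\arg s|\le3\pi/4$, then $|\arg s^{\gamma/2}|\le3\pi/8$. The standard asymptotics of $\mathsf K$ at $0$ and at $\infty$ therefore give
\[
|\hat k(x,y,s)|\le C|s|^{-\gamma/2}\exp(-c|s|^{\gamma/2}),\qquad x\in\mathcal U,\ |\arg s|\le3\pi/4 .
\]
For $s\in\mathcal C$ and $|\arg t|<\pi/6$ we have $|e^{st}|\le1$. Thus $k_\mu$ is holomorphic, and
\[
|k_\mu|\le Ce^{\pi|\im\mu|}\int_0^\infty r^{\re\mu-\gamma/2}e^{-cr^{\gamma/2}}dr\le C^{1+|\mu|}(1+\re\mu)^{2\re\mu/\gamma}.
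\]
The identities in (ii) follow by differentiation, since $\Delta_x\hat k=s^\gamma\hat k$. Cauchy's theorem in the sector $|\arg s|\le3\pi/4$ gives $k_\mu(x,y,0)=0$ for every $\mu$. Hence all time derivatives vanish at $t=0$, which completes (i). Assertion (iii) is the formula $\vartheta v=P_\gamma^0*h$ on $B_{1/2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{memory}}]
Throughout, $m$ is large. For an interval $I\subset[0,\infty)$, define
\[
v_I^\mu(x,\tau)=\int_I\int_{B_1}k_\mu(x,y,\tau+t)\,v(y,-t)\,dy\,dt .
\]
Let $\delta=m^{-\beta}$. By Lemma \ref{kernel}, $\partial_t^jv(\cdot,0)=v^j_{[0,\delta]}(\cdot,0)+v^j_{[\delta,\infty)}(\cdot,0)$. For $j\le m$, the first term is bounded on $\mathcal U$ by $e^{Cm}m^{2j/\gamma}$, because $H_m(\delta)\le2m$. By Cauchy's estimates in $x$, it satisfies the bounds in \eqref{deriv}. It remains to treat the second term.

\medskip
\emph{Step 1: time derivatives.} For $r>0$, the function $U_r=v^0_{[r,\infty)}$ is holomorphic and bounded in the disc $|\tau|<r/2$. Put
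\[
h(r)=C_0H_m(r),\qquad a(r)=\log_+\sup\{|U_r(x,\tau)|:\ x\in B_{1/2},\ |\tau|<r/2\}.
\]
Then $a(r)=0$ for $r\ge m$. On the real segment $-r/2<\tau\le0$ we have $U_r=v-v^0_{[0,r]}$, and so $|U_r|\le Cme^{h(r)}\le e^{2h(r)}$ there.

In the unit disc slit along $(-1,0]$, the harmonic measure of the circle at a point $\zeta$ is at most $\frac4\pi\arctan|\zeta|^{1/2}\le2|\zeta|^{1/2}$. This is seen by mapping onto a half-disc with the square root. Define $\Lambda>1$ by $\Lambda^{1/2-\theta}=4$. The two-constants theorem gives
\[
\log|U_r(x,\tau)|\le2h(r)+2\Lambda^{-1/2}a(r)\qquad\text{for }x\in B_{1/2},\ |\tau|<r/(2\Lambda).
\]
On the same set, $U_{r/\Lambda}-U_r=v^0_{[r/\Lambda,r]}$ is bounded by $e^{2h(r)}$. Therefore $a(r/\Lambda)\le3h(r)+2\Lambda^{-1/2}a(r)$. Since $h(r)\le\Lambda^\theta h(r/\Lambda)$, we get
\[
\frac{a(r/\Lambda)}{h(r/\Lambda)}\le3\Lambda^\theta+\frac12\,\frac{a(r)}{h(r)} .
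\]
Iterating from $r\ge m$ gives $a\le6\Lambda^\theta h$ everywhere. In particular $a(\delta)\le Cm$.

Now set
\[
\mathcal M(\mu,x):=m^{-2\mu/\gamma}v^\mu_{[\delta,\infty)}(x,0).
\]
Cauchy's estimates in the disc $|\tau|<\delta/2$ and the identity $\beta+1=2/\gamma$ yield
\begin{equation}\label{M1}
|\mathcal M(j,x)|\le m^{-2j/\gamma}j!\,(2m^\beta)^je^{Cm}\le e^{Cm}
\qquad\text{for integers }0\le j\le4m,\ x\in B_{1/2}.
\end{equation}
Lemma \ref{kernel}(ii) and \eqref{profile} give
\begin{equation}\label{M2}
|\mathcal M(\mu,x)|\le e^{Cm^\rho}\qquad\text{for }\re\mu\ge0,\ |\mu|\le4m,\ x\in\mathcal U,
\end{equation}
as well as
\begin{equation}\label{M3}
\Delta_x\mathcal M(\mu,x)=m^2\mathcal M(\mu+\gamma,x).
\end{equation}

\medskip
\emph{Step 2: low powers of the Laplacian.} Let $j\le4m$, $x\in B_{1/3}$ and $\zeta\in\mathbb C^n$ with $|\zeta|\le m^{-2}$. Restrict $\mathcal M(j,\cdot)$ to the complex line through $x+\re\zeta$ in the direction of $\im\zeta$, and apply the two-constants theorem in a half-disc of fixed radius. By \eqref{M1} and \eqref{M2},
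\[
\log|\mathcal M(j,x+\zeta)|\le Cm+Cm^{-2}m^\rho\le Cm .
\]
Cauchy's estimates then give $|\Delta^l\mathcal M(j,x)|\le e^{Cm}m^{Cl}$ for $l\le m$. With $Q=\lfloor m/\log m\rfloor$, it follows from \eqref{M3} that
\begin{equation}\label{M4}
|\mathcal M(j+l\gamma,x)|\le e^{Cm}\qquad\text{for integers }0\le j\le4m,\ 0\le l\le3Q,\ \text{and }x\in B_{1/3}.
\end{equation}

\medskip
\emph{Step 3: high powers of the Laplacian.} We claim that
\begin{equation}\label{M5}
|\mathcal M(j+k\gamma,x)|\le e^{Cm}\qquad\text{for integers }0\le j,k\le m\text{ and }x\in B_{1/3}.
\end{equation}
We may assume $k>3Q$. If $\gamma$ is rational, then $k\gamma=j'+l\gamma$ with integers $0\le j'\le m$ and $l\ge0$ less than the denominator of $\gamma$. So \eqref{M4} applies.

Let $\gamma$ be irrational. Put $\mu_0=j+k\gamma$, $J=\gamma Q$, and
\[
\Theta(\mu)=\prod_{l=0}^{Q-1}2\sin\pi(\mu-l\gamma),\qquad W(\mu)=\exp\big(-Q(\mu-\mu_0)^2/J\big).
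\]
The zeros of $\Theta$ are simple, and $0<|\Theta(\mu_0)|\le2^Q$. The mean of $\log|\Theta|$ over any real interval of length $1$ is zero. So there are real numbers $a_\pm$ with $J\le\pm(a_\pm-\mu_0)\le J+1$ and $|\Theta(a_\pm)|\ge1$.

Let $R$ be the rectangle $a_-\le\re\mu\le a_+$, $|\im\mu|\le J$. Estimate \eqref{M2} holds on $R$. Write $y=\im\mu$. From $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$ we see that $|\Theta|\ge1$ on the vertical sides, and that $|\Theta|\ge e^{2Q|y|}$ whenever $|y|\ge1$. Moreover $|W|\le e^{-QJ+Q|y|}$ on the vertical sides, and $|W|\le e^{QJ}$ on the horizontal sides. Hence $|W/\Theta|\le e^{Q-QJ}$ on $\partial R$. Since $\rho<2$, we have $QJ/m^\rho\to\infty$, and therefore
\begin{equation}\label{contour}
\Big|\frac1{2\pi i}\int_{\partial R}\frac{\Theta(\mu_0)W(\mu)\mathcal M(\mu,x)}{(\mu-\mu_0)\Theta(\mu)}\,d\mu\Big|\le1 .
\end{equation}

The residue at $\mu_0$ is $\mathcal M(\mu_0,x)$. There are at most $m^2$ other poles in $R$. They have the form $\mu'=j'+l\gamma$ with $0\le l<Q$ and $j'\in\mathbb Z$. Since $\mu_0>3\gamma Q$, they satisfy $0\le j'\le4m$. So $|W(\mu')\mathcal M(\mu',x)|\le e^{Cm}$ by \eqref{M4}.

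To bound the remaining factor of the residue, let $q=e^{2\pi i\gamma}$. Using $|\sin\pi(\mu_0-\mu')|\le\pi|\mu_0-\mu'|$, we get
\[
\Big|\frac{\Theta(\mu_0)}{(\mu'-\mu_0)\Theta'(\mu')}\Big|
\le\prod_{\substack{0\le l'<Q\\l'\ne l}}\frac{|1-q^{k-l'}|}{|1-q^{|l-l'|}|}
=\Big|\binom kl_{\!q}\binom{k-l-1}{Q-l-1}_{\!q}\Big| .
\]
A Gaussian binomial coefficient is a polynomial in $q$ with nonnegative coefficients, and its value at $q=1$ is the ordinary binomial coefficient. So the right side is at most $k^Q\le m^Q\le e^m$. In particular, no Diophantine condition on $\gamma$ is needed. The residue theorem and \eqref{contour} now prove \eqref{M5}.

\medskip
\emph{Step 4: all space derivatives.} Fix $j\le m$ and let $Y=\mathcal M(j,\cdot)$. For integers $0\le i\le m$, put
\[
b_i=\max\Big\{m^{-i-2k}\sup_{B_{1/3-i/(12m)}}|\partial^{\mathbf a}\Delta^kY|:\ |\mathbf a|=i,\ 0\le k\le m-i\Big\}.
\]
By \eqref{M3} and \eqref{M5}, $b_0\le e^{Cm}$. The interior gradient estimate for Poisson's equation, on balls of radius $1/(12m)$, reads
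\[
|\nabla\phi(x)|\le C\big(m\sup|\phi|+m^{-1}\sup|\Delta\phi|\big).
\]
Applied to $\phi=\partial^{\mathbf a}\Delta^kY$, it gives $b_{i+1}\le Cb_i$. Hence $|\partial^{\mathbf a}Y|\le e^{Cm}m^{|\mathbf a|}$ on $B_{1/4}$ for $|\mathbf a|\le m$. Since $v^j_{[\delta,\infty)}(\cdot,0)=m^{2j/\gamma}Y$, this proves \eqref{deriv}.
\end{proof}

\end{document}
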